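# THE PRICE OF POLYNOMIAL TIME FOR PARTIALLY LINEAR FUNCTIONAL MODELS WITH HIGH DIMENSIONAL SCALAR COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially linear functional model with $s$ active scalar covariates among $p$, the scalar part can add a term of order $s^2\log p/n$ to the error for the slope function. For a particular law of the covariates, the minimax error $\mathcal R$ may be far smaller. We determine how much of this gain an efficient procedure can guarantee. For Gaussian covariates whose projections on the curve have smoothness $\beta$, we construct a polynomial-time procedure that does not know their law and has error at most
$$\mathcal R+\mathcal R^{1-\alpha}(s^2/n)^{\alpha},\qquad \alpha=\frac1{4\beta+2},$$
up to logarithmic factors. Under the planted clique hypothesis, no polynomial-time procedure achieves a smaller exponent, even when it is given the law. Both results hold for prediction with the slope and for testing whether the slope vanishes. In particular, there are designs on which the slope can be learned almost as well as if the scalar coefficients were known, but not in polynomial time.

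*Key words and phrases.* Functional data, sparsity, reproducing kernel Hilbert spaces, minimax testing, planted clique.

## 1. Introduction

Many studies record a curve together with a long list of scalar measurements, such as a brain signal and a set of genetic markers. To assess the effect of the curve one must adjust for the scalars, without knowing which of them matter. The usual model is
$$Y=\int_{\mathcal T}X(t)f(t)\,dt+Z^T\gamma+\epsilon. \tag{1.1}$$
Here the slope $f$ lies in a reproducing kernel Hilbert space (RKHS), $\gamma\in\mathbb R^p$ has at most $s$ nonzero entries, and $\epsilon$ is standard normal and independent of $(X,Z)$. We observe $n$ independent copies of $(X,Z,Y)$.

Without scalar covariates the problem is well understood. If the relevant eigenvalues decay like $\ell^{-2r}$, the minimax prediction error is $n^{-2r/(2r+1)}$ [4], and the squared separation rate for testing $f=0$ is $n^{-4r/(4r+1)}$ [9, 10].

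The high dimensional model was studied in [14] through principal components. Xia, Hou, He and Lv [22] combined a kernel penalty with the Lasso, following [19]. They obtained the rate $s^2\log p/n$ for the functional part, and conjectured that their rates are optimal up to the dependence on $s$. Lv, He and Wang [17] obtained $n^{-2r/(2r+1)}+s\log p/n$ when the covariance of the projection of $Z$ on $X$ has a bounded largest eigenvalue; see [25] for additive models. The effect of the scalars on the slope therefore depends strongly on the design. One would like a single computable procedure that is nearly optimal for whichever design produced the data.

We show that, under the planted clique hypothesis, no such procedure exists, and we find the best possible substitute. Let $\mathcal R$ be the minimax error of a statistician who knows the design and has unlimited computing time. Theorem 2.2 gives an efficient procedure with error $\mathcal R+\mathcal R^{1-\alpha}(s^2/n)^\alpha$, up to logarithms. Theorem 2.3 shows that $\alpha=1/(4\beta+2)$ cannot be reduced. For $\beta=0$, the efficient guarantee is the geometric mean of the minimax error and the rate of [22]. The obstruction concerns the functional part, since the same procedure estimates $\gamma$ at the usual Lasso rate.

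The closest statistical results concern a single linear functional of a sparse vector. The factor $s^2$ appears in [7] and [3], general loadings are treated in [23], and [24] studies separation rates and computational barriers in regression. Our problem involves infinitely many such functionals at once. Juditsky and Nemirovski [12, 13] construct efficiently computable polyhedral estimates of linear images, with numerical risk bounds in the sparse case. Our estimate of $\gamma$ belongs to their family. What is new is the choice of constraints and the sharp comparison with the minimax error.

A computational gap in sparse regression caused by small restricted eigenvalues was proved in [26]. In our hard designs the covariance is known, the conditional covariance of $Z$ given $X$ is the identity, and $p$ may even be smaller than $n$. The reduction builds on [1, 2, 18]. Its new feature is that one planted clique is placed both in the design, through a row product of two blocks of the adjacency matrix, and in the data, through a third block.

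## 2. Theoretical results

### 2.1. Notation and definitions

Let $K$ be a Mercer kernel on a compact interval $\mathcal T$ whose RKHS $\mathcal H$ is dense in $L_2(\mathcal T)$, and write $\zeta(f)=\int_{\mathcal T}X(t)f(t)\,dt$. A *design* is the law $P$ of a centered Gaussian pair $(X,Z)$. The $L_2(P)$ norm is denoted by $\|\cdot\|$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the quadratic form $f\mapsto\|\zeta(f)\|^2$ on $\mathcal H$, with orthonormal eigenfunctions $\varphi_\ell$. Then $\zeta(\varphi_\ell)=\sqrt{\mu_\ell}\,\xi_\ell$ with independent standard normal scores $\xi_\ell$. As in [22], we suppose that the projection of each $Z_j$ on the curve has a slope $\pi_j\in\mathcal H$:
$$Z_j=\Pi_j+W_j,\qquad \Pi_j=\zeta(\pi_j)=\sum_\ell a_{\ell j}\xi_\ell,$$
with $W$ independent of $X$. Put $A=(a_{\ell j})$, $G=A^TA$ and $\Omega=\mathbb E WW^T$.

For a matrix $B$, let $B_I$ be $B$ with the columns outside $I$ set to zero. We write $G_{II}$ for a principal submatrix and $\nu_k(G_{II})$ for its $k$th largest eigenvalue, which is zero if $k>|I|$. A *truncation* of a vector $b$ keeps its $k$ largest entries in absolute value, for some $k$, and sets the others to zero. Its Euclidean norm is $\|b\|_{(k)}$. Throughout, $L=\log(enp)$.

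The parameter set is $\Theta=\{(f,\gamma):\|f\|_K\le1,\ \|\gamma\|_0\le s\}$. We treat two problems in parallel.

* **Prediction.** The error of an estimator $\hat f$ at $P$ is the infimum of those $t$ for which $\mathbb P(\|\zeta(\hat f-f)\|^2>t)\le1/10$ throughout $\Theta$. Here we put $\lambda=n^{-2r/(2r+1)}$.
* **Testing.** The error of a test of $f=0$ at $P$ is the infimum of those $t$ for which it errs with probability at most $1/10$ at every point of $\Theta$ with $f=0$ or $\|\zeta(f)\|^2>t$. It is infinite if there is no such $t$. Here we put $\lambda=n^{-4r/(4r+1)}$.

In either problem, $\mathcal R(P)$ is the infimum of the error over all procedures, which may depend on $P$. Let $N=\lambda^{-1/(2r)}$. Then $n\lambda=N$ for prediction and $n\lambda=\sqrt N$ for testing.

### 2.2. Upper bound

Fix $r>1/2$, $0\le\beta\le r$ and $\Lambda\ge1$. Constants $c,C,c_0,C_1,\dots$ depend only on these numbers and, in Theorem 2.3, on the exponents fixed there.

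**Condition A** (Eigenvalue condition). The eigenvalues of $\Omega$ lie in $[\Lambda^{-1},\Lambda]$.

**Condition B** (Capacity condition). We have $\mu_\ell\le\Lambda\ell^{-2r}$ for all $\ell$, and $\mu_\ell\ge\Lambda^{-1}\ell^{-2r}$ for $\ell\le n$.

**Condition C** (Projection condition). For every $j$,
$$\sum_\ell\ell^{2\beta}a_{\ell j}^2\le\Lambda,\qquad \|\pi_j\|_K^2\le\Lambda n/s^2 .$$

The common assumption that $\|\pi_j\|_K$ is bounded [17] gives Condition C with $\beta=r$. For $\beta=0$, the first inequality only bounds the variance of $\Pi_j$. No bound is placed on the largest eigenvalue of $G$.

We work in the range $s^2L\le c_0n$, with $c_0$ sufficiently small. This is where the rate of [22] is informative. The link between minimax and computable errors is the quantity
$$\Phi=\max\big\{\sqrt k\,\nu_k(G_{II}):\ k\ge1,\ \sqrt k\,|I|\le s^2\big\}.$$
Note that it involves sets of up to $s^2$ covariates, although only $s$ are active.

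**Proposition 2.1.** *Under Conditions A–C and $s^2L\le c_0n$, in both problems,*
$$\mathcal R(P)\ge c\Big(\lambda+\frac{\Phi}{nL^3}\Big).$$

**Theorem 2.2.** *Suppose that Conditions A–C hold and $s^2L\le c_0n$. In both problems, the polynomial-time procedure of Section 3 has error at most*
$$CL^4\Big\{\mathcal R(P)+\mathcal R(P)^{1-\alpha}\Big(\frac{s^2}{n}\Big)^{\alpha}\Big\},\qquad\alpha=\frac1{4\beta+2}. \tag{2.1}$$
*Its error is also at most $C(\lambda+s^2L/n)$. The estimator uses only the data, $K$ and $r$. The test also uses $s$ and $\Lambda$.*

If $p\ge s^2$ and $\Pi_j=\xi_1$ for every $j$, then $\Phi\ge s^2$. The worst-case minimax error is therefore $\lambda+s^2/n$ up to logarithms, so the factor $s^2$ in [22] cannot be removed. Bound (2.1) describes what can be gained away from the worst case.

### 2.3. Lower bound

Procedures may be randomized. As in [2], arithmetic on real numbers, elementary functions and sampling from standard laws are counted at unit cost; see [18] for discretization.

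**Condition D** (Planted clique hypothesis). Fix any $\varepsilon_0\in(0,1/2)$. No polynomial-time test distinguishes the random graph $G(m,1/2)$ from the same graph with a uniformly planted clique of size $\lfloor m^{1/2-\varepsilon_0}\rfloor$, with error probabilities summing to at most $1/3$ for all large $m$.

The designs in the next theorem have $\Omega=I$, $\mu_\ell=\ell^{-2r}$ for $\ell\le n$, and $\mu_\ell=0$ for $\ell>n$. The procedure is given $A$, hence the entire design, as well as the scores of the observed curves. An estimator returns the coordinates of $\hat f$ along $\varphi_1,\dots,\varphi_n$.

**Theorem 2.3.** *Fix $0<a_2\le a_1<1/2$ and $a_3\ge2a_1$, and let*
$$s=\lfloor n^{a_1}\rfloor,\quad d=\lfloor n^{a_2}\rfloor,\quad p=\lceil n^{a_3}\rceil,\quad \rho=d^{-2\beta-1}s^2/n .$$
*Suppose that $a_1+(r-\beta)a_2\le1/2$, that $\lambda=O(\rho)$, and that Condition D holds. In either problem, take any polynomial-time procedure and any $\varepsilon>0$. Then for infinitely many $n$ there is a design $P$ satisfying Conditions A–C such that*
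$$\mathcal R(P)\le CL^3\rho,$$
*while the error of the procedure at $P$ is at least $n^{-\varepsilon}\rho^{1-\alpha}(s^2/n)^\alpha$.*

Whenever $s^2/n$ exceeds $\lambda$ by a power of $n$, the restrictions hold for all small $a_2$. The exponent in (2.1) is thus optimal for every $\beta\in[0,r]$. When $\beta=r$, every polynomial rate $\rho$ with $\lambda\le\rho\ll s^2/n$ is covered, so (2.1) is sharp along the whole range.

For example, take $r=\beta=1$ and $s$ close to $\sqrt n$. There are designs whose minimax prediction error is $n^{-2/3}$ up to logarithms. The best rate that polynomial time can guarantee on all such designs is close to $n^{-5/9}$.

These results are restricted to Gaussian designs, and the logarithmic factors are not optimized. Only Theorem 2.3 uses Condition D.

## 3. Computing algorithm

Let $\mathbf Y,\mathbf Z,\mathbf\Pi,\mathbf W$ collect the $n$ observations in rows. Define $\mathcal Xf=(\int X_if)_{i\le n}$. The matrix $\Sigma=\mathcal X\mathcal X^*$ has entries $\iint X_i(t)K(t,u)X_{i'}(u)\,dt\,du$. Put
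$$M=(I+\Sigma)^{-1/2},\qquad S=\Sigma(\Sigma+n\lambda I)^{-1},\qquad \hat A=S^{1/2}\mathbf Z/\sqrt n .$$
An error $\delta$ in the scalar coefficients will cost $\|\hat A\delta\|_2^2$ in the slope. We therefore add constraints to the Dantzig selector [5] that make this quantity small.

*Step 1.* For $0\le m\le p$, let $J_m$ index the $m$ longest columns of $\hat A$, and let $H_m=\hat A_{J_m^c}^T\hat A_{J_m^c}$. Let $\mathcal B$ consist of all rows of the matrices $\hat A_{J_m}$ and all truncations of columns of the matrices $H_m$. Truncated columns also appear in approximation algorithms for sparse principal components [6].

*Step 2.* For each $b\in\mathcal B$, compute debiasing weights in the manner of [3, 11]:
$$w(b)\in\arg\min_{w\in\mathbb R^n}\ \max\big\{\|w\|_2,\ L^{-1/2}\|b-\mathbf Z^TMw\|_\infty\big\}. \tag{3.1}$$
Let $\mathcal W$ consist of these vectors and the columns of $M\mathbf Z$.

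*Step 3.* Draw $\epsilon'\sim N(0,I_n)$ and put $\mathbf Y^\pm=\mathbf Y\pm\epsilon'$. These two vectors are independent given the covariates. With $\tau=1+2\sqrt{\log(1000|\mathcal W|)}$, solve
$$\hat\gamma\in\arg\min\big\{\|\gamma'\|_1:\ |w^TM(\mathbf Y^+-\mathbf Z\gamma')|\le\tau\|w\|_2\ \text{ for all }w\in\mathcal W\big\}. \tag{3.2}$$
Set $\hat\gamma=0$ if the program is infeasible.

*Step 4.* For prediction, return the kernel ridge estimator
$$\hat f=\mathcal X^*(\Sigma+n\lambda I)^{-1}(\mathbf Y-\mathbf Z\hat\gamma).$$
For testing, compute
$$T_n=\|S^{1/2}(\mathbf Y^--\mathbf Z\hat\gamma)\|_2^2-2\operatorname{tr}S,\qquad
\hat\Psi=\min_m\Big\{\|\hat A_{J_m}\|_F^2+s\max_j\|H_me_j\|_{(s^2)}\Big\},$$
and reject when $T_n>C_1(n\lambda+L\hat\Psi)$, where $C_1=C_1(r,\Lambda)$ is sufficiently large.

There are at most $(p+1)(n+p^2)\le e^{3L}$ second-order cone programs and one linear program. It suffices to solve (3.1) within a factor of two, and (3.2) with $2\tau$ in the constraints and an additive error $n^{-1/2}$ in the objective. Standard convex optimization does this in polynomial time.

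## 4. Proofs

We use the following standard facts; see [8, 15, 21]. Let $\Gamma$ have $n$ independent standard Gaussian rows. Each of the next two inequalities holds with probability at least $1-e^{-t^2/2}$.

* For a set $T$ of unit vectors with Gaussian width $w(T)$, Gordon's inequality gives $\inf_{x\in T}\|\Gamma x\|_2\ge\sqrt{n-1}-w(T)-t$.
* If $\Gamma$ has $k$ columns and $0\preceq S\preceq I$ is fixed, then $\|S^{1/2}\Gamma\|_{op}\le\sqrt{\operatorname{tr}S}+\sqrt k+t$.

By Talagrand's inequality, a convex $\ell$-Lipschitz function of independent random signs exceeds its mean by $t$ with probability at most $Ce^{-ct^2/\ell^2}$. Finally, a $d\times d$ matrix with independent centered entries in $[-1,1]$ has norm at most $C\sqrt d$ with probability tending to one.

**Lemma 4.1.** *Assume the conditions of Theorem 2.2. Run Steps 2–4 with any list $\mathcal B$ of at most $e^{3L}$ vectors that depend only on the covariates. Let $(f,\gamma)\in\Theta$ and $\delta=\hat\gamma-\gamma$. With probability at least $0.95$, the following hold.*

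*(i) For all $|I|\le s^2$,*
$$\|\mathbf\Pi_I\|_{op}^2\le Cn\,\nu_1(G_{II}),\qquad\|S^{1/2}\mathbf W_I\|_{op}^2\le C(N+|I|L).$$

*(ii) We have $\|\delta\|_1\le Cs\sqrt{L/n}$, and $|b^T\delta|\le C\|b\|_2\sqrt{L/n}$ for all $b\in\mathcal B$.*

*(iii) Put $e=\lambda+\|\hat A\delta\|_2^2$. For prediction, $\|\zeta(\hat f-f)\|^2\le Ce$. For testing, $T_n/n\ge c\|\zeta(f)\|^2-Ce$, and $T_n/n\le Ce$ if $f=0$.*

*Proof.* We use finitely many events. Their failure probabilities sum to at most $0.05$ once the constants are large and $c_0$ is small.

(i) Concavity of $x\mapsto x/(x+\lambda)$ gives
$$\mathbb E\operatorname{tr}S\le\sum_\ell\frac{\mu_\ell}{\mu_\ell+\lambda}\le CN.$$
By Markov's inequality we may assume that $\operatorname{tr}S\le CN$ and $\epsilon^TS\epsilon\le CN$, where $\epsilon$ now denotes the noise vector. The matrix $\mathbf W$ is independent of $S$. The Gaussian norm bound with $t=4\sqrt{|I|L}$ and a union bound over $I$ prove (i). They also give $\max_j\|\mathbf Ze_j\|_2\le C\sqrt n$, since $\mathbb EZ_j^2\le2\Lambda$.

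(ii) Consider the functions $\zeta(h)+Z^Tu$ of unit norm with $\|h\|_K+\sqrt L\|u\|_1\le c\sqrt n$. Since $\sum_\ell\mu_\ell\le C$, their Gaussian width is at most $\sqrt n/4$ for small $c$. Gordon's inequality and homogeneity give, simultaneously for all $h$ and $u$,
$$\sqrt n\,\|\zeta(h)+Z^Tu\|\le C\big(\|\mathcal Xh+\mathbf Zu\|_2+\|h\|_K+\sqrt L\|u\|_1\big). \tag{4.1}$$
We have the identity $\|Mx\|_2^2=\min_h\{\|x+\mathcal Xh\|_2^2+\|h\|_K^2\}$. Together with Condition A and (4.1), it yields
$$\sqrt n\,\|u\|_2\le C\big(\|M\mathbf Zu\|_2+\sqrt L\|u\|_1\big). \tag{4.2}$$

The same identity gives $\|M\mathcal Xf\|_2\le1$. Hence a Gaussian union bound shows that $\gamma$ is feasible in (3.2) with probability at least $0.998$. On this event, allowing for the numerical tolerances,
$$|w^TM\mathbf Z\delta|\le C\sqrt L\|w\|_2\quad(w\in\mathcal W),\qquad \|\delta\|_1\le2\sqrt s\|\delta\|_2+n^{-1/2}.$$
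If $\|\delta\|_1\le2n^{-1/2}$, the first claim is clear. Otherwise $\|\delta\|_1\le4\sqrt s\|\delta\|_2$, and the last term of (4.2) can be absorbed in its left side. Using the columns of $M\mathbf Z$ as the vectors $w$, we get
$$\frac{n\|\delta\|_1^2}{16s}\le n\|\delta\|_2^2\le C\|M\mathbf Z\delta\|_2^2\le C\sqrt{nL}\,\|\delta\|_1 ,$$
which proves the first claim.

By (4.2) and separation of convex sets, the minimum in (3.1) is at most $C\|b\|_2/\sqrt n$. Therefore
$$|b^T\delta|\le|w(b)^TM\mathbf Z\delta|+\|b-\mathbf Z^TMw(b)\|_\infty\|\delta\|_1\le C\|b\|_2\Big(\sqrt{\frac Ln}+\frac{sL}n\Big).$$
The second claim follows because $s^2L\le n$.

(iii) For prediction, write
$$\hat f-f=\mathcal X^*(\Sigma+n\lambda I)^{-1}(\epsilon-\mathbf Z\delta)-n\lambda(\mathcal X^*\mathcal X+n\lambda I)^{-1}f .$$
Apply the quadratic form $h\mapsto\|\mathcal Xh\|_2^2+n\lambda\|h\|_K^2$. On the first term it equals $\|S^{1/2}(\epsilon-\mathbf Z\delta)\|_2^2$, and on the second it is at most $n\lambda$. Since $N=n\lambda\ge1$, inequality (4.1) with $u=0$ gives the claim.

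For testing, condition on the covariates and on $\mathbf Y^+$. Then $T_n$ has mean $\mu=\|S^{1/2}(\mathcal Xf-\mathbf Z\delta)\|_2^2$ and variance at most $8\operatorname{tr}S+8\mu$. Chebyshev's inequality and $\sqrt N=n\lambda$ give $|T_n-\mu|\le\mu/2+Cn\lambda$. It remains to note that, by (4.1),
$$\|S^{1/2}\mathcal Xf\|_2^2\ge\|\mathcal Xf\|_2^2-n\lambda\ge cn\|\zeta(f)\|^2-Cn\lambda.\qquad\square$$

We record a consequence of (ii). Suppose that $\mathcal B$ contains all truncations of a vector $b$. The entries of $b$ beyond its $s^2$ largest are at most $\|b\|_{(s^2)}/s$ in absolute value, so $|b^T\delta|\le C\|b\|_{(s^2)}\sqrt{L/n}$. If this applies to every column of $B^TB$, then the inequality $\|B\delta\|_2^2\le\|\delta\|_1\|B^TB\delta\|_\infty$ gives
$$\|B\delta\|_2^2\le\frac{CsL}n\max_j\|B^TBe_j\|_{(s^2)}\le\frac{CsL}n\max_j\|Be_j\|_2\max_{|I|\le s^2}\|B_I\|_{op}. \tag{4.3}$$

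The next lemma produces regression data from a Gaussian shift. It is used in both lower bounds.

**Lemma 4.2.** *Let $\mathcal V$ be a finite dimensional subspace of the closed span of the $\xi_\ell$ and $W_j$ in $L_2(P)$. There is a Markov kernel with the following property. For every $g\in\mathcal V$ with $t=\|g\|^2\le1$, it maps $z\sim N(\sqrt n\,g,I_{\mathcal V})$ to a sample whose law is within $C(t+nt^2)^{1/2}$ in total variation of the law of a sample with regression function $g$.*

*Proof.* Let $V$ be an orthonormal basis of $\mathcal V$, and identify $g$ and $z$ with their coordinates. Draw $\mathbf Y\sim N(0,I_n)$ and a standard Gaussian matrix $\Gamma$. With $u=\mathbf Y/\|\mathbf Y\|_2$, set
$$\mathbf V=uz^T+(I-uu^T)\Gamma .$$
Then draw $(X_i,Z_i)$ from its conditional law given $V_i$.

Given $\mathbf Y$, the simulated rows $V_i$ are independent $N(\sqrt n\,u_ig,I)$. In the true model, $\mathbf Y\sim N(0,(1+t)I_n)$ and the rows are conditionally independent with law
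$$N\Big(\frac{Y_ig}{1+t},\ I-\frac{gg^T}{1+t}\Big).$$
The Kullback–Leibler divergence of the true law from the simulated one is
$$\frac{nt^2}{2(1+t)}+\frac t2\,\mathbb E\Big(\frac{\|\mathbf Y\|_2}{1+t}-\sqrt n\Big)^2\le C(t+nt^2).$$
Pinsker's inequality finishes the proof. $\square$

For $d\times d$ matrices $F$ and $E$, the row product $F*E$ is the $d\times d^2$ matrix with entry $F_{\ell x}E_{\ell y}$ in row $\ell$ and column $(x,y)$. Such random matrices were studied by Rudelson [20]. We need a bound on sparse vectors.

**Lemma 4.3.** *Let $F$ be fixed, with entries in $[-1,1]$ and $\|F\|_{op}\le C\sqrt d$. Let the entries of $E$ be independent random signs, apart from a fixed set of zeros. With probability tending to one,*
$$\|(F*E)h\|_2\le C\log d\,\big(\sqrt d\,\|h\|_2+\|h\|_1\big)\quad\text{for all }h\in\mathbb R^{d\times d},$$
*where $h$ is regarded as a vector.*

*Proof.* Put $n_E(u)=\|(F*E)^Tu\|_{(d)}$, a seminorm in $u\in\mathbb R^d$. First let $u$ have exactly $i$ nonzero entries, each equal to $\pm i^{-1/2}$. Hoeffding's inequality for the $d^2$ coordinates gives $\mathbb E\,n_E(u)\le C\sqrt{d\log d}$. Moreover,
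$$n_E(u)=\sup_{\|h\|_2\le1,\ \|h\|_0\le d}\ \sum_{\ell,y}E_{\ell y}\,u_\ell\,(Fh_{\cdot y})_\ell .$$
So $n_E(u)$ is convex in $E$, with Lipschitz constant at most $\|F\|_{op}/\sqrt i$. There are at most $(2d)^i$ such vectors $u$. Talagrand's inequality gives $n_E(u)\le C\sqrt{d\log d}$ for all of them and all $i$, with probability tending to one.

A general unit vector with sorted absolute entries $u_{(i)}$ is a nonnegative combination of such vectors. The total weight is
$$\sum_iu_{(i)}(\sqrt i-\sqrt{i-1})\le\sqrt{\log(ed)}.$$
Thus $\|(F*E)h\|_2\le C\sqrt d\log d\,\|h\|_2$ for $d$-sparse $h$. For general $h$, sort its entries and split them into groups of $d$. The Euclidean norms of the groups sum to at most $\|h\|_2+\|h\|_1/\sqrt d$. $\square$

## Appendix

**Proof of Proposition 2.1.** Let $\eta>0$ be a sufficiently small constant, and let $\sigma_1,\sigma_2,\dots$ be independent random signs.

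*Step 1: the term $\lambda$.* This part is classical [10]. Take $\gamma=0$, $k=\lceil N\rceil$ and
$$\zeta(f)=\eta\sqrt{\lambda/k}\sum_{\ell\le k}\sigma_\ell\xi_\ell .$$
Condition B gives $\|f\|_K\le1$. Since $n\lambda^2\le1$, Lemma 4.2 reduces the problem, at a cost $C\eta$ in probability, to $k$ independent unit-variance normal variables with means $\eta\sigma_\ell\sqrt{n\lambda/k}$.

For prediction, every guess of $\sigma_\ell$ is wrong with probability at least $0.45$. Hence, with probability at least $0.35$, at least a tenth of the signs are wrong and the loss is at least $\eta^2\lambda/10$. For testing, the likelihood ratio of the mixture has second moment $\cosh(\eta^2n\lambda/k)^k\le e^{\eta^4/2}$. In both cases $\mathcal R(P)\ge c\lambda$.

*Step 2: a dense perturbation.* An estimator with error $t$ yields a test with error at most $4t$. It is therefore enough to prove the bound involving $\Phi$ for testing.

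Fix $k\le|I|$ with $\sqrt k\,|I|\le s^2$. Let $u_1,\dots,u_k$ be leading orthonormal eigenvectors of $G_{II}$, and put
$$v=\eta L^{-3/2}k^{-1/4}\sum_{i\le k}\sigma_iu_i,\qquad f=-n^{-1/2}\sum_jv_j\pi_j .$$
Then $\|v\|_1\le\eta s$ and $\|v\|_2^2\le\eta^2s$. Condition C gives $\|f\|_K\le1$, while
$$\|\zeta(f)\|^2\ge\frac{\eta^2\sqrt k\,\nu_k(G_{II})}{nL^3}. \tag{A.1}$$
For an independent copy $v'$, we have $\mathbb E\exp(v^T\Omega v')\le\exp(\eta^4\Lambda^2/2)$. Thus, in the Gaussian shift on $\mathcal V=\operatorname{span}\{\Pi_j,W_j:j\in I\}$, the mixture with mean $W^Tv$ is within $C\eta^2$ of pure noise in total variation.

*Step 3: sparse coefficients.* We realize $v$ as the mean of a sparse vector, using moment matching as in [16]. Let $D=\lceil C_2L\rceil$. Bernstein's inequality states that $|Q'(0)|\le D\max_{[-1,1]}|Q|$ for polynomials $Q$ of degree at most $D$. By the Hahn–Banach theorem, there is a signed measure $\Delta$ on $[-1,1]$, of total variation at most one, with
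$$\int Q\,d\Delta=Q'(0)/D$$
for all such $Q$. Antisymmetrizing, we may take $\Delta$ odd, so that $|\Delta|$ is even.

Let $\omega_j=4D\sqrt L\,(\mathbb Ev_j^2)^{1/2}$. The Cauchy–Schwarz inequality gives $\sum_j\omega_j\le C\eta s$. By Hoeffding's inequality, $D|v_j|\le\omega_j$ for every $j$, outside an event of probability at most $2pe^{-8L}<10^{-3}$. On that event the parameter may be defined arbitrarily.

Given $v$, let $\theta^v$ have independent compound Poisson coordinates with jump measures
$$\omega_j|\Delta|+Dv_j\Delta\ \ge0 .$$
Coordinate $j$ has mean $v_j$. Its variance and its expected number of jumps are at most $\omega_j$. In particular, $\|\theta^v\|_0\le s$ with probability at least $1-C\eta$.

The null prior is $(0,\theta^0/\sqrt n)$ and the alternative prior is $(f,\theta^v/\sqrt n)$. Their regression functions $g$ satisfy, respectively,
$$\sqrt n\,g=Z^T\theta^0,\qquad \sqrt n\,g=W^Tv+Z^T(\theta^v-v).$$

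Fix $v$ and a test with values in $[0,1]$. Let $F(x)$ be its expectation in the Gaussian shift with mean $W^Tv+Z^Tx$. Differentiating the Gaussian density gives $|\partial_j^iF|\le(2\Lambda)^{i/2}\sqrt{i!}$. Put $x_u=\theta^{uv}-uv$ for $0\le u\le1$. Differentiating the compound Poisson law gives
$$\frac d{du}\mathbb EF(x_u)=\sum_jDv_j\,\mathbb E\int\big\{F(x_u+he_j)-F(x_u)-h\,\partial_jF(x_u)\big\}\,\Delta(dh).$$
The Taylor terms of orders $2,\dots,D$ integrate to zero. Consequently,
$$|\mathbb EF(\theta^v-v)-\mathbb EF(\theta^0)|\le\frac{(2\Lambda)^{(D+1)/2}}{\sqrt{(D+1)!}}\sum_j\omega_j\le0.01,$$
if $C_2$ is first chosen large and $\eta$ is then chosen small.

We may thus replace $\theta^v-v$ by a copy of $\theta^0$ independent of $v$. Adding the independent shift $Z^T\theta^0$ cannot increase total variation. By Step 2, the two Gaussian mixtures are within $0.02+C\eta^2$.

Under either prior, $\mathbb E\,n\|g\|^2\le C\eta s$. Hence $\|g\|^2\le\sqrt\eta\,s/n$ with probability at least $1-C\sqrt\eta$, and Lemma 4.2 applies with error $C\eta^{1/4}$. For small $\eta$, the two laws of the sample are within $1/4$, and each prior lies in its hypothesis with probability at least $0.95$. No test can then have both error probabilities at most $1/10$. Together with (A.1), this proves the proposition. $\square$

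**Proof of Theorem 2.2.** Work on the event of Lemma 4.1. Apply (ii) to the rows of $\hat A_{J_m}$, and apply (4.3) to $B=\hat A_{J_m^c}$. Minimizing over $m$ gives
$$\|\hat A\delta\|_2^2\le CL\hat\Psi/n .$$
By (iii), the prediction loss is at most $C(\lambda+L\hat\Psi/n)$. For large $C_1$, the test accepts when $f=0$ and rejects when $\|\zeta(f)\|^2>C(\lambda+L\hat\Psi/n)$.

It remains to bound $\hat\Psi$. By (i), the columns of $\hat A$ have bounded length. The choice $m=0$ gives $\hat\Psi\le Cs^2$, which proves the bound $C(\lambda+s^2L/n)$.

For (2.1), put
$$\phi=n\lambda+\Phi,\qquad d=\big\lceil(s^2/\phi)^{1/(2\beta+1)}\big\rceil,\qquad m=\lfloor s^2/\sqrt d\rfloor,\qquad g=8\Lambda\phi d/s^2 .$$
Since $\phi\ge1$, we have $d\le s^2$ and $m\ge s^2/(2\sqrt d)$. For $|I|\le m$, the definition of $\Phi$ gives
$$\sum_{j\in I}\sum_{\ell\le d}a_{\ell j}^2\le\sum_{k\le d}\nu_k(G_{II})\le\Phi\sum_{k\le d}k^{-1/2}\le2\phi\sqrt d . \tag{A.2}$$
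Condition C and the choice of $d$ give $\sum_{\ell>d}a_{\ell j}^2\le\Lambda d^{-2\beta}\le g/2$. A column with $G_{jj}>g$ therefore has at least half of its squared length in its first $d$ coordinates. Because $mg/2\ge2\phi\sqrt d$, inequality (A.2) allows fewer than $m$ such columns. Applying it to all of them gives
$$\sum_{j:\,G_{jj}>g}G_{jj}\le4\phi\sqrt d . \tag{A.3}$$

We now pass to $\hat A$. Since $\beta\le r$ and $s^2\le n$,
$$\frac{\phi d}{s^2}\ge\Big(\frac\phi{s^2}\Big)^{2r/(2r+1)}\ge\lambda^{2r/(2r+1)}\ge\frac Nn .$$
The last step uses $N/n=\lambda$ for prediction. For testing it uses $N/n=\lambda^{1-1/(4r)}$ and $r>1/2$. Also $L/n\le s^{-2}\le g$. So (i) implies
$$\|\hat Ae_j\|_2^2\le C_3(G_{jj}+g),\qquad\max_{|I|\le s^2}\|\hat A_I\|_{op}^2\le C\phi .$$

Let $J=\{j:\|\hat Ae_j\|_2^2>2C_3g\}$, which is one of the sets in Step 1. For $j\in J$ we have $G_{jj}>g$ and $\|\hat Ae_j\|_2^2\le2C_3G_{jj}$. By (A.3) and the second inequality in (4.3),
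$$\hat\Psi\le C\phi\sqrt d+Cs\sqrt{g\phi}\le C\phi\sqrt d\le C\big(\phi+\phi^{1-\alpha}s^{2\alpha}\big).$$
Proposition 2.1 gives $\phi\le CL^3n\mathcal R(P)$, and (2.1) follows. $\square$

**Proof of Theorem 2.3.** Note that $\rho^{1-\alpha}(s^2/n)^\alpha=\rho\sqrt d$. Suppose the assertion fails. Then, for all large $n$, some polynomial-time procedure has error below $n^{-\varepsilon}\rho\sqrt d$ on every admissible design with $\mathcal R(P)\le CL^3\rho$. We use it to contradict Condition D with $\varepsilon_0=\min(\varepsilon,1)/10$. Below, "with high probability" means with probability tending to one.

Given a graph on $m$ vertices, choose $n$ with $d=\lfloor m/3\rfloor$. Then $n$ and $p$ are polynomial in $m$. Take disjoint vertex sets $V_0,V_1,V_2$ of size $d$, and identify $V_0$ with $\{1,\dots,d\}$. Write $E_{xy}=1$ for an edge and $E_{xy}=-1$ otherwise.

Let $U_i$ be the part of the planted clique in $V_i$, which is empty under the null. In the planted case, with high probability, $\kappa/2\le|U_i|\le2\kappa$, where $\kappa=m^{1/2-\varepsilon_0}/3$. We condition on these sets.

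*Step 1: the design.* Let $q=\lfloor s/d\rfloor$. Index $d^2q^2\le p$ covariates by triples $(x,y,i)\in V_1\times V_2\times\{1,\dots,q^2\}$. Call the covariates with a given pair $(x,y)$ a block. Set
$$a_{\ell,(x,y,i)}=d^{-\beta-1/2}E_{\ell x}E_{\ell y}\qquad(\ell\in V_0),$$
and let all other entries of $A$ vanish. Take $\Omega=I$. If $(\vartheta_\ell,\psi_\ell)$ are the Mercer eigenpairs of $K$, let $X=\sum_{\ell\le n}\ell^{-r}\vartheta_\ell^{-1/2}\xi_\ell\psi_\ell$, which has the prescribed $\mu_\ell$. For every graph,
$$\sum_\ell\ell^{2\beta}a_{\ell j}^2\le1,\qquad\|\pi_j\|_K^2\le d^{2r-2\beta}\le n/s^2,$$
so Conditions A–C hold.

For $i=1,2$, write the $V_0\times V_i$ sign matrix as $E_i=O_i+E_i'$. Here $O_i=1_{U_0}1_{U_i}^T$, and $E_i'$ has independent signs off $U_0\times U_i$ and zeros on it. With high probability, $E_1$ and $O_2$ have norms at most $C\sqrt d$. We have
$$E_1*E_2=O_1*O_2+E_1*E_2'+E_1'*O_2 .$$
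Apply Lemma 4.3 to the last two terms. With high probability, every $u\in\mathbb R^p$ with vector of block sums $h$ satisfies
$$\Big\|d^{\beta+1/2}Au-\Big(\sum_{U_1\times U_2}h_{xy}\Big)1_{U_0}\Big\|_2\le C\log d\,\big(\sqrt d\|h\|_2+\|h\|_1\big). \tag{A.4}$$

*Step 2: the minimax error is small.* Suppose that (A.4) holds. A procedure tailored to this design may use the sets $U_i$. Apply Lemma 4.1 with a list containing

* the indicator of each block;
* the indicator of the union of the blocks in $U_1\times U_2$;
* all truncations of columns of $B^TB$, where $B=S^{1/2}\mathbf W/\sqrt n$.

The last matrix is observable because the design is known. By (ii), the block sums $h$ of $\delta$ satisfy
$$\|h\|_\infty\le Cq\sqrt{L/n},\qquad\|h\|_1\le Cs\sqrt{L/n},\qquad\Big|\sum_{U_1\times U_2}h_{xy}\Big|\le C\kappa q\sqrt{L/n}.$$
Since $dq\le s$ and $\kappa^{3/2}\le d$, inequality (A.4) gives $\|A\delta\|_2^2\le CL^3\rho$.

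The $n\times d$ matrix of leading scores has norm at most $C\sqrt n$ with high probability. Hence $\|\hat A\delta\|_2\le C\|A\delta\|_2+\|B\delta\|_2$. By (i) and (4.3),
$$\|B\delta\|_2^2\le\frac{CsL}n\sqrt{\frac{N+L}n}\le CL\lambda .$$
Now use (iii), with threshold $CnL^3\rho$ for the test. We obtain $\mathcal R(P)\le CL^3\rho$. This holds with high probability under both laws of the graph.

*Step 3: the data.* We use the edges between $V_1$ and $V_2$, which are independent of the design given the sets $U_i$. Let $k=\lceil5\log d\rceil$ and $\eta=1/k$. On $\mathbb R^{q^2}$, consider
$$Q_0=N(0,1)^{\otimes q^2},\qquad Q_1=\big\{(1-q^{-1})N(0,1)+q^{-1}N(\eta,1)\big\}^{\otimes q^2},$$
with the explicit likelihood ratio $\mathcal L=dQ_1/dQ_0$. For $H\sim\operatorname{Bin}(k,1/q)$,
$$\mathbb E_{Q_0}\mathcal L^k=\Big\{\mathbb E\exp\Big(\eta^2\tbinom H2\Big)\Big\}^{q^2}\le(1+q^{-2})^{q^2}\le3 .$$
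Therefore $\iota:=\mathbb E_{Q_0}(\mathcal L-2)_+\le3\cdot2^{1-k}\le6d^{-3}$.

We generate block $(x,y)$ by a rejection kernel [2]. Propose from $Q_0$. If $E_{xy}=1$, accept with probability $\min(\mathcal L,2)/2$. Otherwise accept with the complementary probability. Stop after at most $d$ proposals, which changes the law by an exponentially small amount.

The acceptance probabilities are $(1-\iota)/2$ and $(1+\iota)/2$. Without the stopping rule, a forced edge gives a law that dominates $\min(\mathcal L,2)Q_0$, and so is within $\iota$ of $Q_1$. A fair edge gives a law that dominates $Q_0/(1+\iota)$, and so is within $\iota$ of $Q_0$. Fill the coordinates outside the blocks with independent standard normal variables.

As there are $d^2$ blocks, the resulting vector is within $o(1)$ in total variation of $\theta+N(0,I_p)$. Here $\theta$ has independent $\eta\cdot\operatorname{Bernoulli}(1/q)$ entries on the blocks in $U_1\times U_2$ and vanishes elsewhere.

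Feed this vector to the kernel of Lemma 4.2 with $\mathcal V=\operatorname{span}\{W_j\}$, which takes polynomial time. Since $\kappa^2=o(d)$, we have $\|\theta\|_0\le s$ with high probability. As $s^2/n\to0$, the output is within $o(1)$ of a sample from (1.1) with
$$\gamma=\theta/\sqrt n,\qquad f=-\sum_j\gamma_j\pi_j .$$
On the same event $\|f\|_K\le\|\gamma\|_1\sqrt n/s\le1$, so this parameter is in $\Theta$. Under the null graph it equals $(0,0)$.

*Step 4: detecting the clique.* In the planted case, $\|\theta\|_0\ge q\kappa^2/8$ with high probability. The vector $h$ of block sums of $\theta$ is $d$-sparse, and $\mathbb E\|h\|_2^2\le8\eta^2q^2\kappa^2$. Put $t=d^{-\beta-1/2}\eta\|\theta\|_0$. Since $\kappa^3/(d\log^2d)\to\infty$, inequality (A.4) gives
$$\|A\theta-t1_{U_0}\|_2^2=o_P(t^2\kappa). \tag{A.5}$$
Using $q\ge s/(2d)$, we also have, with high probability,
$$\frac{t^2\kappa}n\ge\frac{c\,\rho\sqrt d\;d^{-5\varepsilon_0}}{\log^2d}\gg n^{-\varepsilon}\rho\sqrt d . \tag{A.6}$$

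For testing, (A.5) and (A.6) show that $\|\zeta(f)\|^2=\|A\theta\|_2^2/n$ exceeds the assumed error. The test therefore rejects with probability at least $0.9-o(1)$ in the planted case, and at most $0.1+o(1)$ under the null. This contradicts Condition D.

For prediction, put $\hat u_\ell=-\sqrt{n\mu_\ell}\,\langle\hat f,\varphi_\ell\rangle_K$ for $\ell\le d$. In the planted case, the assumed error bound together with (A.5) and (A.6) gives, with probability at least $0.9-o(1)$,
$$\|\hat u-t1_{U_0}\|_2^2=o(t^2\kappa).$$
Only $o(\kappa)$ coordinates then deviate by $t/2$ or more. Let $\hat U$ index the $\lfloor\kappa/4\rfloor$ largest coordinates of $\hat u$. All but $o(\kappa)$ of its vertices lie in $U_0$, so its edge density is $1-o(1)$.

Declare a clique if this density exceeds $3/4$. Under the null, the probability that any set of this size has such a density is at most $d^{\kappa}e^{-c\kappa^2}=o(1)$. This again contradicts Condition D. $\square$

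## REFERENCES

[1] Q. Berthet and P. Rigollet, Complexity theoretic lower bounds for sparse principal component detection, *Proc. COLT*, 2013.

[2] M. Brennan, G. Bresler and W. Huleihel, Reducibility and computational lower bounds for problems with planted sparse structure, *Proc. COLT*, 2018.

[3] T. T. Cai and Z. Guo, Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity, *Ann. Statist.*, 45 (2017).

[4] T. T. Cai and M. Yuan, Minimax and adaptive prediction for functional linear regression, *J. Amer. Statist. Assoc.*, 107 (2012).

[5] E. Candès and T. Tao, The Dantzig selector: Statistical estimation when $p$ is much larger than $n$, *Ann. Statist.*, 35 (2007).

[6] S. O. Chan, D. Papailiopoulos and A. Rubinstein, On the approximability of sparse PCA, *Proc. COLT*, 2016.

[7] O. Collier, L. Comminges and A. B. Tsybakov, Minimax estimation of linear and quadratic functionals on sparsity classes, *Ann. Statist.*, 45 (2017).

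[8] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.*, 1317, Springer, 1988.

[9] N. Hilgert, A. Mas and N. Verzelen, Minimax adaptive tests for the functional linear model, *Ann. Statist.*, 41 (2013).

[10] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[11] A. Javanmard and A. Montanari, Confidence intervals and hypothesis testing for high-dimensional regression, *J. Mach. Learn. Res.*, 15 (2014).

[12] A. Juditsky and A. Nemirovski, On polyhedral estimation of signals via indirect observations, *Electron. J. Stat.*, 14 (2020).

[13] A. Juditsky and A. Nemirovski, Recovering linear images of sparse signals from indirect observations, arXiv:2609.06182.

[14] D. Kong, K. Xue, F. Yao and H. H. Zhang, Partially functional linear regression in high dimensions, *Biometrika*, 103 (2016).

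[15] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[16] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, 113 (1999).

[17] S. Lv, X. He and J. Wang, Kernel-based estimation for partially functional linear model: Minimax rates and randomized sketches, arXiv:2110.09042.

[18] Z. Ma and Y. Wu, Computational barriers in minimax submatrix detection, *Ann. Statist.*, 43 (2015).

[19] P. Müller and S. van de Geer, The partial linear model in high dimensions, *Scand. J. Statist.*, 42 (2015).

[20] M. Rudelson, Row products of random matrices, *Adv. Math.*, 231 (2012).

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[22] Y. Xia, Y. Hou, X. He and S. Lv, Learning rates for partially linear functional models with high dimensional scalar covariates, *Commun. Pure Appl. Anal.*, 19 (2020).

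[23] J. Xie and D. Huang, Minimax and adaptive estimation of general linear functionals under sparsity, arXiv:2509.25595.

[24] J. Xie and D. Huang, Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers, arXiv:2605.21360.

[25] Z. Yu, M. Levine and G. Cheng, Minimax optimal estimation in partially linear additive models under high dimension, *Bernoulli*, 25 (2019).

[26] Y. Zhang, M. J. Wainwright and M. I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, *Proc. COLT*, 2014.
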